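# Limits to the Spectral Gap of Fixed-Step Hamiltonian Monte Carlo: the Bayesian Lasso and an Order Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Tong (2026) proved a polynomial spectral gap for the Metropolis-adjusted Langevin algorithm (MALA) on non-smooth strongly log-concave targets, and proposed an extension to Hamiltonian Monte Carlo (HMC). We show that their bound does not extend to HMC with a fixed step size and $K\ge2$ leapfrog steps. On a $d$-dimensional Bayesian Lasso posterior with penalty $\lambda$ and Gram matrix of norm at most one, the gap is at most $2\exp(-\rho^2\lambda^2d/16)$, where $\rho$ measures the correlation of the design. This holds for all integration times below an explicit threshold that does not depend on $K$. For well-conditioned correlated designs, a lower bound at small step sizes shows that the exponent has the right order. We then prove a barrier for all deterministic palindromic splitting integrators. If a $K$-stage integrator has a positive gap on one fixed smooth, well-conditioned target, then its mean squared jump per coordinate on the standard Gaussian is $\mathcal O((K^2/d)^{1/3})$. This order is attained for every $K\le\sqrt d$. Per stage, no such integrator improves on the $d^{-1/3}$ rate of MALA.

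## 1 Introduction

The $L^2$ spectral gap of a Metropolis algorithm controls the asymptotic variance of all square-integrable observables at once. Explicit bounds on it are recent. Andrieu et al. (2024) obtained them for Random-Walk Metropolis. Liu and Tong (2026) treated log-densities that are the sum of a smooth part and a Lipschitz part. They showed that, under strong log-concavity, the acceptance rate of MALA is bounded below uniformly in the starting point, and deduced a polynomial gap. For smooth targets, Qin (2026) sharpened the MALA bound and improved it further by randomizing the step size.

MALA is HMC (Duane et al., 1987) with a single leapfrog step, and Liu and Tong list the extension to HMC as a future direction. One might expect a gain, since on Gaussian products HMC needs $d^{1/4}$ gradients per effective move (Beskos et al., 2013), against $d^{1/3}$ for MALA (Roberts and Rosenthal, 1998). Livingstone et al. (2019) and Durmus et al. (2020) give qualitative conditions for geometric ergodicity of HMC with differentiable potentials.

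The closest negative results are those of Lee et al. (2021). For each step size they construct a smooth target on which the relaxation time of HMC is polynomially large, and they show that long trajectories can resonate on Gaussians. Bou-Rabee (2026b) gives a polynomial warm-start lower bound for randomized integration times. Dinh et al. (2024) show that kinks make the leapfrog energy error first order in the step size. These results leave open whether a sufficiently small step size restores a polynomial gap on the non-smooth examples of Liu and Tong.

In this work we show that it does not, and that a change of integrator has a price.

- **Leapfrog on the Bayesian Lasso** (Theorems 4.3 and 4.4). Consider a well-conditioned correlated design and integration times below a dimension-free threshold. The best gap is polynomially small for one leapfrog step and is $\exp(-\Theta(\lambda^2d))$ for any fixed larger number of steps.
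- **An order barrier** (Theorems 4.6 and 4.7). A deterministic palindromic splitting integrator with a positive gap on one particular smooth target needs order $\sqrt d$ stages, rather than $d^{1/4}$, to make moves of order one per coordinate on the standard Gaussian. Order $\sqrt d$ stages suffice.

Several ingredients are borrowed. Bounding a gap by the acceptance rate goes back to Roberts and Tweedie (1996). Perturbing a potential between the evaluation points is the fooling argument of quadrature theory (Novak, 1988), used for Hamiltonian integrators by Tupper (2006). Bou-Rabee (2026a) dilates a potential to turn a deterministic failure into a slow Markov chain. The barrier is analogous to Godunov's (1959) theorem that linear monotone schemes are at most first-order accurate.

Section 2 describes the algorithms and targets. Section 3 collects two tools for bounding gaps. Section 4 contains the results, and Section 5 discusses their scope. The longer proofs are in the appendix.

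**Notations.** We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, and $\|\cdot\|$ for the operator norm. The $i$-th coordinate of the $k$-th iterate $x_k$ is $x_{k,i}$. The letter $c$ denotes a positive universal constant, and $\mathsf{TV}$ is the total variation distance.

## 2 Hamiltonian Monte Carlo and non-smooth distributions

### 2.1 Hamiltonian Monte Carlo

Let $\pi\propto e^{-V}$ on $\mathbb R^d$ with $V$ convex, let $v(x)$ be a measurable choice of subgradient of $V$, and put $H(x,p)=V(x)+|p|^2/2$.

#### 2.1.1 Splitting integrators

Define the kick $\mathcal K_\beta(x,p)=(x,p-\beta v(x))$ and the drift $\mathcal D_\xi(x,p)=(x+\xi p,p)$. A *$K$-stage splitting integrator* is a palindromic composition
$$
\Psi=\mathcal K_{\beta_K}\mathcal D_{\xi_K}\cdots\mathcal K_{\beta_1}\mathcal D_{\xi_1}\mathcal K_{\beta_0},\qquad \beta_j=\beta_{K-j},\quad \xi_j=\xi_{K+1-j}.
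$$
The coefficients are arbitrary real numbers. They absorb the step size and the number of repetitions of a basic scheme. Starting from $(x,p)$, the integrator visits positions $x_0=x,x_1,\dots,x_K$. Its energy error is $\Delta H(x,p)=H(\Psi(x,p))-H(x,p)$.

The HMC kernel $\mathsf P$ draws $p\sim\mathsf N(0,I)$ and moves to $x_K$ with probability $\min\{1,e^{-\Delta H}\}$. Since $\Psi$ is a palindromic product of shears, $\mathsf P$ is $\pi$-reversible (see Bou-Rabee and Sanz-Serna, 2018).

#### 2.1.2 The leapfrog integrator

Leapfrog with step size $h$ has $\xi_j=h$, $\beta_0=\beta_K=h/2$, and $\beta_j=h$ otherwise. We denote its kernel by $\mathsf P_{K,h}$ and its integration time by $T=Kh$. The kernel $\mathsf P_{1,h}$ is the subgradient MALA of Liu and Tong with their step size equal to $h^2/2$.

With $v_k=v(x_k)$, the increments and positions are
$$
D_k:=x_{k+1}-x_k=hp-h^2\big(\tfrac12v_0+v_1+\dots+v_k\big),\tag{2.1}
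$$
$$
x_k=x_0+khp-h^2\sum_{j<k}c_{kj}v_j,\qquad c_{kj}\ge0,\quad\sum_{j<k}c_{kj}=\frac{k^2}2.\tag{2.2}
$$
The momenta at the two ends of step $k$ are $D_k/h+hv_k/2$ and $D_k/h-hv_{k+1}/2$. This gives the standard identity
$$
\Delta H=\sum_{k=0}^{K-1}\Big[V(x_{k+1})-V(x_k)-\tfrac12\langle v_k+v_{k+1},D_k\rangle\Big]+\frac{h^2}8\big(|v_K|^2-|v_0|^2\big).\tag{2.3}
$$

### 2.2 The Bayesian Lasso

For a design $A$, data $y$ and a penalty $\lambda>0$, the posterior of Park and Casella (2008) with fixed noise variance has the potential
$$
V(x)=\tfrac12x^\top Bx-b^\top x+\lambda|x|_1,\qquad B=A^\top A,\quad b=A^\top y.\tag{2.4}
$$
We rescale $x$ so that $\|B\|\le1$. Then $v(x)=Bx-b+\lambda\sigma(x)$, where $\sigma(x)$ is the vector of signs, with any value in $[-1,1]$ at a zero coordinate.

The penalty is $\lambda\sqrt d$-Lipschitz in the Euclidean norm. If $B\succeq\mathsf mI$, Theorem 4.6 of Liu and Tong therefore gives
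$$
\mathsf{Gap}(\mathsf P_{1,h})\ge c\,\mathsf mh^2\qquad\text{for}\quad h^2\le\tfrac1{100}\min\{\mathsf m/d,\ (\lambda d)^{-2}\}.\tag{2.5}
$$

**Definition 2.1.** The *correlation* of $B$ is
$$
\rho=\frac1d\max\Big\{\sum_{i\in S}|(Bz)_i|\ :\ z\in\{0,\pm1\}^d,\ S=\{i:z_i=0\}\Big\}\in[0,1].
$$

**Remark 2.1.** Let $s_i^2=\sum_{j\ne i}B_{ij}^2$. Then $\rho\ge\frac1{5d}\sum_is_i$. In particular, $\rho>0$ for every non-orthogonal design.

To see this, take the $z_j$ independent, equal to $0$ with probability $1/2$ and to $\pm1$ with probability $1/4$ each. The sum $\sum_{j\ne i}B_{ij}z_j$ is independent of $z_i$. Its second moment is $s_i^2/2$ and its fourth moment is at most $3s_i^4/4$. By Hölder's inequality, its mean absolute value is at least $s_i/\sqrt6$.

## 3 Acceptance rates and the spectral gap

For a $\pi$-reversible kernel, let
$$
\mathsf{Gap}(\mathsf P)=\inf_u\frac{\mathbb E_\pi[u\,(u-\mathsf Pu)]}{\mathrm{Var}_\pi(u)},
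$$
where $u$ ranges over non-constant functions in $L^2(\pi)$. For HMC, write $\alpha(x)=\mathbb E_p\min\{1,e^{-\Delta H(x,p)}\}$ for the acceptance rate at $x$.

**Proposition 3.1.** If $\alpha\le\alpha_0$ on a non-empty open set, then $\mathsf{Gap}(\mathsf P)\le\alpha_0$.

*Proof.* The indicator of a ball $E$ inside that set gives $\mathsf{Gap}(\mathsf P)\le\alpha_0/(1-\pi(E))$. Let the radius tend to zero. ∎

For lower bounds we use the isoperimetric approach.

**Proposition 3.2** (Andrieu et al., 2024; Liu and Tong, 2026, Propositions 3.2 and 3.3). Let $\pi$ be $\mathsf m$-strongly log-concave and let $\mathsf P$ be $\pi$-reversible. Suppose that $|x-y|<\delta$ implies $\mathsf{TV}(\mathsf P(x,\cdot),\mathsf P(y,\cdot))\le1-\epsilon$. Then $\mathsf{Gap}(\mathsf P)\ge c\,\epsilon^2\min\{1,\mathsf m\delta^2\}$.

## 4 Spectral gap of Hamiltonian Monte Carlo

### 4.1 Leapfrog on the Bayesian Lasso

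#### 4.1.1 Energy error and close coupling

Far in the tails, a correlated design can exert a large force on a coordinate that is close to zero. We choose the starting point so that many such coordinates cross zero early in the last leapfrog step. The resulting energy error is positive and does not shrink with $h$. Throughout, $\Lambda=\lambda+|b|/\sqrt d$.

**Lemma 4.1.** Consider (2.4) with $\|B\|\le1$ and $\rho>0$. Let $K\ge2$ and $T\le1$. There is a non-empty open set $\mathcal X\subset\mathbb R^d$ such that, for all $x\in\mathcal X$ and all $p\in\mathbb R^d$,
$$
\Delta H(x,p)\ge\frac{\rho^2\lambda^2d}8-24\lambda\sqrt d\,T|p|-79\,T^2\Lambda^2d.
$$

The proof is in Section A.2. The next lemma, proved in Section A.3, shows that nothing substantially worse happens at small step sizes.

**Lemma 4.2.** Consider (2.4) with $\mathsf mI\preceq B\preceq I$, and suppose
$$
0<h\le10^{-3}\min\{\lambda,\lambda^{-1}\}\,K^{-4}d^{-2}.\tag{4.1}
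$$
Then $|x-y|<T/9$ implies
$$
\mathsf{TV}\big(\mathsf P_{K,h}(x,\cdot),\mathsf P_{K,h}(y,\cdot)\big)\le1-\tfrac49e^{-46\lambda^2d/\mathsf m}.
$$

#### 4.1.2 Spectral gap results

**Theorem 4.3.** Consider (2.4) with $\|B\|\le1$ and $\rho>0$. For every $K\ge2$ and every $h>0$ with
$$
Kh\le T_0:=\frac{\rho\lambda}{2000}\min\{\rho,\Lambda^{-1}\},
$$
we have
$$
\mathsf{Gap}(\mathsf P_{K,h})\le2\exp\big(-\rho^2\lambda^2d/16\big).
$$

**Theorem 4.4.** Consider (2.4) with $\mathsf mI\preceq B\preceq I$. For every $K\geq1$ and every $h$ satisfying (4.1),
$$
\mathsf{Gap}(\mathsf P_{K,h})\ge c\,\mathsf mK^2h^2\exp\big(-92\lambda^2d/\mathsf m\big).
$$

**Remark 4.1.** (1) Let $d$ be even, $b=0$ and $\lambda\ge1$. Let $B$ be block diagonal with blocks $\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix}$. The condition number is $2$, and $\rho\ge1/8$, so $T_0\ge2^{-17}$. For every $K\ge2$,
$$
\frac{c\,e^{-184\lambda^2d}}{\lambda^2K^6d^4}\ \le\ \sup_{h\le2^{-17}/K}\mathsf{Gap}(\mathsf P_{K,h})\ \le\ 2e^{-\lambda^2d/1024}.
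$$
For $K=1$, the same supremum is at least $c(\lambda d)^{-2}$ by (2.5).

(2) The constants are not optimized. When $b=0$ and $\lambda\ge1/\rho$, the threshold is $T_0=\rho/2000$. Integration by parts gives $\mathbb E_\pi|x|_1\le d/\lambda$. For large $\lambda$, the theorem thus covers integration times far longer than the time $1/\lambda$ that a coordinate needs to cross the bulk of $\pi$.

*Proof of Theorem 4.3.* The bound on $T$ gives $T\le\rho/2000$ and $79T^2\Lambda^2\le\rho^2\lambda^2/32$. Put $r=\rho^2\lambda\sqrt d/(768T)$. By Lemma 4.1, $\Delta H\ge\rho^2\lambda^2d/16$ whenever $x\in\mathcal X$ and $|p|\le r$.

The bound on $T$ also gives $r\ge2\sqrt d$ and $r\ge\rho\lambda\sqrt d$. By Gaussian concentration,
$$
\mathbb P(|p|>r)\le e^{-(r-\sqrt d)^2/2}\le e^{-r^2/8}\le e^{-\rho^2\lambda^2d/16}.
$$
Hence $\alpha\le2e^{-\rho^2\lambda^2d/16}$ on $\mathcal X$, and Proposition 3.1 applies. ∎

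*Proof of Theorem 4.4.* Apply Proposition 3.2 with the constants of Lemma 4.2, noting that $\mathsf mT^2\le1$. ∎

### 4.2 General splitting integrators

#### 4.2.1 A target that tests every integrator

We next ask whether another integrator can have a spectral gap throughout the class of Liu and Tong and keep the advantage of HMC over MALA. The smooth members of that class already rule this out.

For $V(x)=|x|^2/2$, a splitting integrator acts on each coordinate pair $(x_i,p_i)$ by a matrix
$$
N=\begin{pmatrix}X&Y\\Z&X\end{pmatrix},\qquad X^2-YZ=1.\tag{4.2}
$$
This form follows from volume preservation and reversibility (Blanes et al., 2014). The number $\varepsilon=Y+Z$ measures the error of the integrator and vanishes for the exact flow.

**Lemma 4.5.** For each $\gamma\in(0,1)$ there is $W\in C^\infty(\mathbb R)$, with $|W''-1|\le\gamma$ and all higher derivatives bounded, that has the following property. Let
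$$
\pi_\gamma(u,x')\propto\exp\big(-W(u)-|x'|^2/2\big),\qquad(u,x')\in\mathbb R\times\mathbb R^{d-1}.
$$
If HMC with a $K$-stage splitting integrator has a positive spectral gap on $\pi_\gamma$, then the matrix (4.2) of that integrator satisfies
$$
X^2+Z^2\le1-\frac{\gamma(1-X)^2}{2(K+1)}.\tag{4.3}
$$

The proof is in Section A.4. The function $W$ depends only on $\gamma$, not on the integrator or on $d$.

#### 4.2.2 The order barrier

We measure efficiency on the standard Gaussian by the stationary mean squared jump per coordinate,
$$
J(\Psi)=\frac1d\,\mathbb E\big[\min\{1,e^{-\Delta H}\}\,|x_K-x|^2\big],\qquad x,p\sim\mathsf N(0,I_d)\ \text{independent}.
$$

**Theorem 4.6.** Let $d\ge2$ and $\gamma\in(0,1)$. If HMC with a $K$-stage splitting integrator $\Psi$ has a positive spectral gap on $\pi_\gamma$, then
$$
\varepsilon^2\ge\frac{\gamma^2(1-X)^3}{32K^2}\qquad\text{and}\qquad J(\Psi)\le110\Big(\frac{K^2}{\gamma^2d}\Big)^{1/3}.
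$$

**Theorem 4.7.** There is a universal $c_0>0$ with the following property. For $K\ge1$ and $d\ge2$, put $T=c_0\min\{1,(K^2/d)^{1/6}\}$. Let $\Psi^*$ be leapfrog with step size $T/K$ and with every kick multiplied by $\omega^2=(1+40T^2/K)^{-1}$. Then HMC with $\Psi^*$ has a positive spectral gap for every $V\in C^2(\mathbb R^d)$ with $\frac12I\preceq\nabla^2V\preceq\frac32I$, and $J(\Psi^*)\ge T^2/8$.

**Remark 4.2.** The first inequality of Theorem 4.6 is the order barrier. When $X$ stays away from $1$, the error cannot decay faster than $1/K$, whereas the leapfrog error decays as $1/K^2$. The second inequality gives $J/K\le110\gamma^{-2/3}(Kd)^{-1/3}$, so the best order per stage is that of MALA. For fixed $\gamma\le1/2$, Theorem 4.7 shows that the bound on $J$ has the right order for all $K\le\sqrt d$. Its proof is in Section A.5.

*Proof of Theorem 4.6.* Put $t=1-X$. By (4.3), $0\le t\le2$ and $Z^2\le1-X^2\le2t$. Since $1-X^2-Z^2=-Z\varepsilon$, (4.3) also gives $|Z\varepsilon|\ge\gamma t^2/(4K)$. The first inequality follows.

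For the second, use $\min\{1,e^{-\Delta H}\}\le e^{-\Delta H/2}$. The weight $e^{-\Delta H/2}$ factorizes over coordinates. It turns the law of each pair $(x_i,p_i)$ into a multiple of the centered Gaussian with precision matrix $(I+N^\top N)/2\succeq I/2$. By (4.2), this matrix has determinant $1+\varepsilon^2/4$. The proposed jump in coordinate $i$ is $-tx_i+Yp_i$, so
$$
J\le\frac{2(t^2+Y^2)}{(1+\varepsilon^2/4)^{d/2}}\le\frac{12t+4\varepsilon^2}{1+d\varepsilon^2/8}.
$$
Here we used $t^2\le2t$, $Y^2\le2Z^2+2\varepsilon^2$ and $d\ge2$. With $Q=\gamma^2d/(256K^2)$, the first inequality of the theorem yields
$$
J\le\frac{12t}{1+Qt^3}+\frac{32}d\le12Q^{-1/3}+\frac{32}d\le110\Big(\frac{K^2}{\gamma^2d}\Big)^{1/3}.\qquad∎
$$

## 5 Conclusion

For short trajectories on well-conditioned correlated Lasso posteriors, the polynomial spectral gap of MALA becomes exponentially small once a second leapfrog step is taken. Deterministic splitting integrators that keep a gap on all smooth well-conditioned targets are no more efficient in order than MALA on the standard Gaussian.

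The obstructions lie far in the tails, so they do not give lower bounds on mixing to a fixed accuracy from a warm start. We have assumed an identity mass matrix and non-random integration parameters. The Lasso with $Kh>T_0$, randomized step sizes and dynamic trajectory lengths are not covered.

## Appendix A. Deferred proofs

### A.1 Three facts about leapfrog

**Lemma A.1.** For the potential (2.4), write $\sigma_k=\sigma(x_k)$. Then
$$
\Delta H=\lambda\sum_i\chi_i+\frac{h^2}8\big(|v_K|^2-|v_0|^2\big),\qquad \chi_i=\frac12\sum_{k=0}^{K-1}(\sigma_{k+1,i}-\sigma_{k,i})(x_{k,i}+x_{k+1,i}),
$$
and
$$
|\chi_i|\le h|p_i|+h^2\Big(\tfrac12|v_{0,i}|+\sum_{k=1}^{K-1}|v_{k,i}|\Big).
$$

*Proof.* The brackets in (2.3) vanish for a quadratic potential. Substituting $|x_{k,i}|=\sigma_{k,i}x_{k,i}$ gives the identity.

Now drop the index $i$. If $\sigma_{k+1}\ne\sigma_k$, then $x_kx_{k+1}\le0$, so $|x_k+x_{k+1}|\le|D_k|$. Moreover $(\sigma_{k+1}-\sigma_k)D_k\ge0$ for all $k$. Summation by parts gives
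$$
|\chi|\le\frac12\sum_{k=0}^{K-1}(\sigma_{k+1}-\sigma_k)D_k\le\frac12\Big(|D_0|+|D_{K-1}|+\sum_{k=1}^{K-1}|D_k-D_{k-1}|\Big)\le|D_0|+\sum_{k=1}^{K-1}|D_k-D_{k-1}|.
$$
The claim follows from (2.1). ∎

**Lemma A.2.** Let $0\preceq B\preceq I$ and $h\le1$. Put $C_k=\cos(k\Theta)$, where $\cos\Theta=I-h^2B/2$. Then $\|C_k\|\le1$ and $\|I-C_k\|\le k^2h^2/2$. If (2.1) holds with $v_k=Bx_k+r_k$ and $|r_k|\le r$, then
$$
|x_k-C_kx_0|\le kh|p|+\tfrac12k^2h^2r.
$$

*Proof.* The first claims follow from $1-\cos k\theta\le k^2(1-\cos\theta)$. Let $S_k=\sin(k\Theta)/\sin\Theta$, a Chebyshev polynomial in $\cos\Theta$ with $\|S_k\|\le k$. Solving the linear recurrence gives
$$
x_k=C_kx_0+hS_k\big(p-\tfrac h2r_0\big)-h^2\sum_{j=1}^{k-1}S_{k-j}r_j,
$$
and the last claim follows. ∎

The third fact is a near-identity change of variables of the kind used by Durmus et al. (2020).

**Lemma A.3.** Let $v$ be $\mathsf M$-Lipschitz and $\epsilon:=\mathsf MT^2<1$. For $1\le k\le K$ we can write $x_k=\mu_k(x)+kh\,\Phi(p)$. Here $\mu_k$ is $2$-Lipschitz, and $\Phi=\Phi_{k,x}$ satisfies $\Phi(0)=0$, with $\Phi-\mathrm{id}$ being $\epsilon$-Lipschitz. For $p\sim\mathsf N(0,I)$, the law of $x_k$ is within total variation distance $2\epsilon d$ of $\mathsf N(\mu_k(x),k^2h^2I)$.

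*Proof.* By (2.2), the trajectories from $(x,p)$ and $(x',p')$ stay within distance $2(|x-x'|+kh|p-p'|)$ up to step $k$. Let $\mu_k(x)$ be the value of $x_k$ at $p=0$. Inserting this estimate into (2.2) proves the first claims.

Thus $\Phi$ is a bi-Lipschitz bijection with $|\Phi(p)|\le(1+\epsilon)|p|$ and $|\det\nabla\Phi|\ge(1-\epsilon)^d$ almost everywhere. Let $\varphi$ be the standard Gaussian density. The laws of $\Phi(p)$ and $p$ have common mass
$$
\int\min\big\{\varphi(p),\ \varphi(\Phi(p))|\det\nabla\Phi(p)|\big\}\,dp\ge(1-\epsilon)^d\int\varphi((1+\epsilon)p)\,dp=\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^d\ge1-2\epsilon d.\qquad∎
$$

### A.2 Proof of Lemma 4.1

Let $z$ and $S$ attain the maximum in Definition 2.1. Set
$$
a=Bz,\qquad\delta=\rho\lambda,\qquad R=\frac\delta{Kh^2},\qquad\tau_i=h^2R|a_i|,\qquad t_i=\frac{K-1}4h^2Ra_i\quad(i\in S).
$$
We will use $|a|\le\sqrt d$, $T^2R=K\delta$, $\delta\le\lambda\le\Lambda$ and $h\le T/2$.

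**Step 1: the starting points.** Write $C=C_{K-1}$. Let $\mathcal X$ be the open set of all $x_0$ such that
$$
|x_{0,i}|>R/2\ \ (i\notin S),\qquad|x_0-Rz|<2K\delta\sqrt d,\qquad|(Cx_0)_S-t|<T^2\delta\sqrt d.
$$
To see that it is non-empty, take $x_0=Rz+y$, where $y$ is supported on $S$ and solves $C_{SS}\,y_S=t-R(Cz)_S$. Since $\|I-C\|\le T^2/2\le1/2$, we have $\|C_{SS}^{-1}\|\le2$. Since $z_S=0$, we have $R|(Cz)_S|\le K\delta\sqrt d/2$. Also $|t|\le\delta\sqrt d/4$. Hence $|y|\le\frac32K\delta\sqrt d$, and all three conditions hold.

**Step 2: deviation from a constant force.** Fix $x_0\in\mathcal X$ and $p\in\mathbb R^d$. Define
$$
w_k=v_k-Ra,\qquad\eta_i=h|p_i|+h^2\sum_{k=0}^{K-1}|w_{k,i}|,\qquad\zeta_i=|x_{K-1,i}-t_i|\quad(i\in S).
$$
Lemma A.2 applies with $r=\Lambda\sqrt d$ and gives
$$
|x_k-Rz|\le T|p|+\tfrac12T^2\Lambda\sqrt d+\tfrac52K\delta\sqrt d.
$$
Therefore $|w_k|\le T|p|+(2\Lambda+3K\delta)\sqrt d$. By the triangle inequality, $|\eta|\le T|p|+4T^2\Lambda\sqrt d$. Lemma A.2 also gives $|\zeta|\le T|p|+2T^2\Lambda\sqrt d$. In total,
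$$
|\eta|+|\zeta|\le2T|p|+6T^2\Lambda\sqrt d.\tag{A.1}
$$
By (2.1) and Lemma A.1,
$$
\big|D_{k,i}+(k+\tfrac12)h^2Ra_i\big|\le\eta_i\quad(0\le k<K),\qquad|\chi_i|\le(K-\tfrac12)\tau_i+\eta_i.\tag{A.2}
$$

**Step 3: separating the coordinates.** We have
$$
|v_K|^2-|v_0|^2\ge2R\langle a,v_K-v_0\rangle-|w_0|^2,\qquad v_K-v_0=B(x_K-x_0)+\lambda(\sigma_K-\sigma_0).
$$
Summing (A.2) over $k$ gives $|x_K-x_0|\le K(\delta\sqrt d/2+|\eta|)$. The definition of $\mathcal X$ gives $h|w_0|\le(2T\delta+h\Lambda)\sqrt d\le\frac52T\Lambda\sqrt d$. Put
$$
E_i=\chi_i+\tfrac14h^2Ra_i(\sigma_{K,i}-\sigma_{0,i}).
$$
Lemma A.1 now yields
$$
\Delta H\ge\lambda\sum_iE_i-\frac{\delta^2d}8-\frac\delta4\sqrt d\,|\eta|-T^2\Lambda^2d.\tag{A.3}
$$
By (A.2), every coordinate satisfies
$$
E_i\ge\chi_i-\tau_i/2\ge-K\tau_i-\eta_i.\tag{A.4}
$$

**Step 4: coordinates in $S$.** We claim that
$$
E_i\ge\tfrac{K-1}2\tau_i-11(\eta_i+\zeta_i).\tag{A.5}
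$$
If $\eta_i+\zeta_i\ge\frac{K-1}4\tau_i$, this follows from (A.4) and $K\le2(K-1)$.

Otherwise $a_i\ne0$, and by symmetry we may take $a_i>0$, so that $t_i=\frac{K-1}4\tau_i$. Then $x_{K-1,i}\ge t_i-\zeta_i>0$. For $k<K-1$, (A.2) gives
$$
x_{k,i}-x_{K-1,i}\ge(K-1-k)\Big(\frac{K-1+k}2\tau_i-\eta_i\Big)>0.
$$
On the other hand, $x_{K,i}\le t_i+\zeta_i-(K-\frac12)\tau_i+\eta_i<0$. The coordinate therefore changes sign only in the last step, and
$$
\chi_i=-D_{K-1,i}-2x_{K-1,i}\ge\tfrac K2\tau_i-\eta_i-2\zeta_i.
$$
The first inequality in (A.4) now gives (A.5).

**Step 5: coordinates outside $S$.** We claim that
$$
E_i\ge-2\eta_i-6T^2\delta a_i^2.\tag{A.6}
$$
If $x_{0,i},\dots,x_{K,i}$ all have the same strict sign, then $E_i=0$. If $K\tau_i\le\eta_i$, the claim follows from (A.4).

In the remaining case the coordinate travels a distance of at least $R/2$, and $\eta_i<K\tau_i$. By (A.2),
$$
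R/2\le\tfrac12K^2\tau_i+K\eta_i\le\tfrac32T^2R|a_i|.
$$
Thus $1\le3T^2|a_i|$, and (A.4) gives $E_i\ge-2\delta|a_i|\ge-6T^2\delta a_i^2$.

**Step 6: summation.** Since $K\ge2$,
$$
\sum_{i\in S}\frac{K-1}2\tau_i=\frac{K-1}{2K}\,\delta\rho d\ge\frac{\delta\rho d}4.
$$
Insert (A.5) and (A.6) into (A.3), and use the Cauchy–Schwarz inequality and $\delta=\rho\lambda$. This gives
$$
\Delta H\ge\frac{\rho^2\lambda^2d}8-12\lambda\sqrt d\,(|\eta|+|\zeta|)-7T^2\Lambda^2d.
$$
The lemma follows from (A.1). ∎

### A.3 Proof of Lemma 4.2

**Step 1: a uniform bound on the energy error.** Condition (4.1) implies $T\le\min\{1,\lambda\}$. Let $x$ be arbitrary, let $|p|\le3\sqrt d$, and put $s=|v_0|$ and $u=Kh^2s$.

Apply Lemma A.2 to the translated trajectory $x_k-x_0+B^{-1}v_0$, with $r_k=\lambda(\sigma_k-\sigma_0)$. This gives
$$
|v_k-C_kv_0|\le T|p|+3\lambda\sqrt d\le6\lambda\sqrt d.
$$
The eigenvalues of $K\Theta$ lie in $[T\sqrt{\mathsf m},\pi/3]$, so $|C_Kv_0|^2\le(1-\frac25\mathsf mT^2)s^2$. Consequently
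$$
\frac{h^2}8\big(|v_K|^2-s^2\big)\le-\frac{\mathsf m}{20}u^2+\frac32\lambda\sqrt d\,u+5\lambda^2d.
$$
Lemma A.1 gives $\lambda\sum_i|\chi_i|\le\lambda\sqrt d\,u+9\lambda^2d$. Adding the two bounds and maximizing over $u$, we obtain
$$
\Delta H(x,p)\le46\lambda^2d/\mathsf m.\tag{A.7}
$$

**Step 2: the proposal is nearly Gaussian.** Put $\ell=h/(30Kd)$. Define $\tilde v$ by replacing each sign in $v$ with the truncation of $x_i/\ell$ to $[-1,1]$. Then $\tilde v$ is $(1+\lambda/\ell)$-Lipschitz. By (4.1), the constant $\epsilon=(1+\lambda/\ell)T^2$ satisfies $2Kd\epsilon\le0.062$.

Let $\tilde x_k$ be the leapfrog trajectory for $\tilde v$, started at $x$ with momentum $q=p-\frac h2(v(x)-\tilde v(x))$. Then $\tilde x_1=x_1$. Moreover $\tilde x_K=x_K$ unless $|\tilde x_{k,i}|<\ell$ for some $i$ and some $1\le k<K$.

Replacing $q$ by a standard Gaussian vector costs at most $h\lambda\sqrt d\le10^{-3}$ in total variation. After this replacement, Lemma A.3 bounds the probability of the exceptional event by $(K-1)(2\epsilon d+d\ell/h)$. Applying Lemma A.3 once more at $k=K$, we find that the law $\mathsf Q_x$ of $x_K$ satisfies
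$$
\mathsf{TV}\big(\mathsf Q_x,\mathsf N(\mu_K(x),T^2I)\big)\le10^{-3}+2Kd\epsilon+\tfrac1{30}\le\tfrac19.
$$

**Step 3: close coupling.** Let $|x-y|<T/9$. Since $\mu_K$ is $2$-Lipschitz, Pinsker's inequality shows that the two Gaussians are within distance $1/9$. Hence $\mathsf{TV}(\mathsf Q_x,\mathsf Q_y)\le1/3$.

The event $|p|>3\sqrt d$ has probability at most $1/9$. After removing it from both proposals, their common mass is at least $4/9$. By (A.7), every remaining proposal is accepted with probability at least $e^{-46\lambda^2d/\mathsf m}$. ∎

### A.4 Proof of Lemma 4.5

**Step 1: construction of $W$.** Choose $\psi_n\in C_c^\infty(\mathbb R\setminus\{0\})$ with $|\psi_n|\le\gamma$, such that every measurable $\psi$ with $|\psi|\le\gamma$ is the $L^1_{\rm loc}$ limit of a subsequence. Let $I_n$ be the support of $\psi_n(\cdot/R_n)$. Choose $R_n\ge n$ inductively, so large that:

- the sets $I_n$ are disjoint;
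- for $l<n$, $I_l\subset[-R_n/n,R_n/n]$ and $I_n\cap[-lR_l,lR_l]=\emptyset$;
- $R_n\ge\|\psi_n^{(l)}\|_\infty$ for $1\le l\le n$.

Define $W$ by $W(0)=W'(0)=0$ and
$$
W''(u)=1+\sum_n\psi_n(u/R_n).
$$
It has the stated regularity.

The rescaled function $W_n(u)=R_n^{-2}W(R_nu)$ satisfies $W_n''=1+\psi_n$ for $1/n<|u|\le n$. Now let $U$ be any function with $U(0)=U'(0)=0$ such that $U'(u)-u$ is $\gamma$-Lipschitz. Along some subsequence, $W_n''\to U''$ in $L^1_{\rm loc}$. Along that subsequence, $W_n\to U$ and $W_n'\to U'$ locally uniformly.

**Step 2: a positive energy error forces a zero gap.** Suppose that the integrator, applied to such a $U$ from $(1,0)$, has positive energy error. The trajectory for $W$ from $(R_n,p_1)$ is $R_n$ times the trajectory for $W_n$ from $(1,p_1/R_n)$. Its energy error is $R_n^2$ times as large.

Start HMC for $\pi_\gamma$ at $x^{(n)}=(R_n,0,\dots,0)$. The contribution of the other coordinates to $\Delta H$ does not depend on $n$. For every fixed $p$, we therefore have $\Delta H(x^{(n)},p)\to+\infty$ along the subsequence. By dominated convergence, $\alpha(x^{(n)})\to0$ along it. Since $\alpha$ is continuous, Proposition 3.1 shows that the gap is zero.

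**Step 3: choice of $U$.** Let $1=u_0,u_1,\dots,u_K=X$ be the positions visited for the potential $u^2/2$, starting from $(1,0)$. Put $\mathcal N=\{0,u_0,\dots,u_K\}$, and define $U$ by $U(0)=0$ and
$$
U'(u)=u+\gamma\,\mathrm{sgn}(X-1)\,\mathrm{dist}(u,\mathcal N).
$$
Since $U'(u_k)=u_k$ for all $k$, the trajectory for $U$ is the same, and it ends at $(X,Z)$.

The set $\mathcal N$ cuts the interval between $1$ and $X$ into at most $K+1$ pieces. On a piece of length $l$, the distance function has integral $l^2/4$. By the Cauchy–Schwarz inequality, the energy error for $U$ is at least
$$
\frac12\big(X^2+Z^2-1\big)+\frac{\gamma(1-X)^2}{4(K+1)}.
$$
If the gap is positive, Step 2 shows that this quantity is at most zero. This is (4.3). ∎

### A.5 Proof of Theorem 4.7

We take $c_0$ small, and in particular $T^2\le1/72$.

**Step 1: energy error.** The map $\Psi^*$ is ordinary leapfrog for $\tilde V=\omega^2V$, whose gradient is $\frac32$-Lipschitz. Write $v_k=\nabla\tilde V(x_k)$, $s=|v_0|$ and $\ell=T|p|+T^2s$. By (2.2) and (2.1),
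$$
|x_k-x_0|\le2\ell,\qquad|v_k-v_0|\le3\ell,\qquad|D_k|\le2\ell/K.
$$
Each bracket in (2.3) is at most $\frac34|D_k|^2$. The last term of (2.3) is at most $\frac{h^2}8(6s\ell+9\ell^2)\le2\ell^2/K$. The energy error for $\tilde V$ therefore satisfies
$$
\Delta\tilde H\le\frac{5\ell^2}K\le\frac{10}K\big(T^2|p|^2+T^4s^2\big).
$$
By (2.2), $|x_K-x_0-Tp+\frac12T^2v_0|\le\frac32T^2\ell$. Hence
$$
\tilde V(x_K)-\tilde V(x_0)\le Ts|p|-\tfrac12T^2s^2+\tfrac92\ell^2\le-\tfrac14T^2s^2+3|p|^2.
$$
Since $V=(1+40T^2/K)\tilde V$, the terms in $s$ cancel:
$$
\Delta H=\Delta\tilde H+\frac{40T^2}K\big(\tilde V(x_K)-\tilde V(x_0)\big)\le\frac{130T^2}K|p|^2\le2|p|^2.
$$

**Step 2: positivity of the gap.** By Lemma A.3, $x_K=\mu_K(x)+T\Phi(p)$, where $\Phi$ is a bijection with $|\Phi^{-1}(q)|\le2|q|$ and $|\det\nabla\Phi|\le2^d$. Together with Step 1, this shows that $\mathsf P(x,\cdot)$ dominates a positive multiple of Lebesgue measure on the ball of radius $T$ around $\mu_K(x)$. The multiple does not depend on $x$.

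For $|x-y|<T/2$, the two balls share a ball of radius $T/2$. Proposition 3.2 gives a positive gap.

**Step 3: the standard Gaussian.** Put $\cos\theta=1-h^2\omega^2/2$ and $\nu=\omega^2(1-h^2\omega^2/4)$. The entries of (4.2) are
$$
X=\cos K\theta,\qquad Y=h\,\frac{\sin K\theta}{\sin\theta}\in[T/2,T],\qquad Z=-\nu Y.
$$
Since $0\le1-\nu\le41T^2/K$, we get $|\varepsilon|\le41T^3/K$, and so $d\varepsilon^2\le41^2c_0^6$.

The energy error is the sum of the $d$ independent terms $\frac\varepsilon2(Zx_i^2+2Xx_ip_i+Yp_i^2)$. Each has mean $\varepsilon^2/2$ and variance at most $2\varepsilon^2$. For small $c_0$, it follows that $\mathbb E[(\Delta H)^2]\le1/12$.

The proposed jump in one coordinate is a centered Gaussian variable with variance $(1-X)^2+Y^2$. Using $\min\{1,e^{-\Delta H}\}\ge1-|\Delta H|$ and the Cauchy–Schwarz inequality, we conclude that
$$
J(\Psi^*)\ge\Big(1-\sqrt{3\,\mathbb E[(\Delta H)^2]}\Big)\big((1-X)^2+Y^2\big)\ge\frac{T^2}8.\qquad∎
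$$

## References

- Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* 34.
- Beskos, A., Pillai, N., Roberts, G., Sanz-Serna, J. M. and Stuart, A. (2013). Optimal tuning of the hybrid Monte Carlo algorithm. *Bernoulli* 19.
- Blanes, S., Casas, F. and Sanz-Serna, J. M. (2014). Numerical integrators for the Hybrid Monte Carlo method. *SIAM J. Sci. Comput.* 36.
- Bou-Rabee, N. (2026a). Provable non-acceleration of standard Strang splittings of kinetic Langevin dynamics. arXiv:2608.25279.
- Bou-Rabee, N. (2026b). Breaking resonance: square-root acceleration for Metropolis-adjusted randomized Hamiltonian Monte Carlo. arXiv:2611.32322.
- Bou-Rabee, N. and Sanz-Serna, J. M. (2018). Geometric integrators and the Hamiltonian Monte Carlo method. *Acta Numer.* 27.
- Dinh, V. C., Ho, L. S. T. and Nguyen, C. V. (2024). Hamiltonian Monte Carlo on ReLU neural networks is inefficient. *NeurIPS*.
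- Duane, S., Kennedy, A. D., Pendleton, B. J. and Roweth, D. (1987). Hybrid Monte Carlo. *Phys. Lett. B* 195.
- Durmus, A., Moulines, É. and Saksman, E. (2020). Irreducibility and geometric ergodicity of Hamiltonian Monte Carlo. *Ann. Statist.* 48.
- Godunov, S. K. (1959). A difference method for numerical calculation of discontinuous solutions of the equations of hydrodynamics. *Mat. Sb.* 47.
- Lee, Y. T., Shen, R. and Tian, K. (2021). Lower bounds on Metropolized sampling methods for well-conditioned distributions. arXiv:2106.05480.
- Liu, S. and Tong, X. T. (2026). Spectral gap of Metropolis algorithms for non-smooth distributions under isoperimetry. arXiv:2601.21763.
- Livingstone, S., Betancourt, M., Byrne, S. and Girolami, M. (2019). On the geometric ergodicity of Hamiltonian Monte Carlo. *Bernoulli* 25.
- Novak, E. (1988). *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer.
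- Park, T. and Casella, G. (2008). The Bayesian Lasso. *J. Amer. Statist. Assoc.* 103.
- Qin, Q. (2026). A spectral gap for Metropolis-adjusted Langevin algorithm with a uniformly randomized step size. arXiv:2609.05847.
- Roberts, G. O. and Rosenthal, J. S. (1998). Optimal scaling of discrete approximations to Langevin diffusions. *J. R. Stat. Soc. B* 60.
- Roberts, G. O. and Tweedie, R. L. (1996). Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. *Biometrika* 83.
- Tupper, P. F. (2006). A non-existence result for Hamiltonian integrators. arXiv:math/0607641.
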